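# A short proof of the description of the dominating set polytope of a cycle

Claude

*Autonomous unpublished manuscript*

## Abstract

Bouchakour, Contenza, Lee and Mahjoub described the dominating set polytope of a cycle by linear inequalities. We give a short, self-contained proof of their theorem for all cycles. A maximum over walks with steps $+3$ and $-1$ splits any solution of their system into two parts, and a random shift rounds each part to a dominating set. The proof needs no analysis of facets, no linear programming duality and no total unimodularity. It also reduces separation over this polytope to one negative cycle computation.

## 1. Introduction

Let $G=(V,E)$ be a graph. The *neighborhood* $N(v)$ of a node $v$ consists of $v$ and the nodes adjacent to it, and a set $D\subseteq V$ is *dominating* if it meets every neighborhood. The *minimum weight dominating set problem* (MWDSP) asks for a dominating set of least total weight, for given node weights. It is NP-hard. For algorithms on cycles and cactus graphs, see [2].

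For $S\subseteq V$, let $\chi^S$ be the incidence vector of $S$, and for $x\in\mathbb R^V$ put $x(S)=\sum_{v\in S}x(v)$. The *dominating set polytope* $P_D(G)$ is the convex hull of the vectors $\chi^D$ with $D$ dominating. The MWDSP amounts to minimizing a linear function over it.

Now let $C$ be a cycle with node set $V=\{1,\dots,n\}$, $n\ge3$. The *trivial*, *neighborhood* and *cycle* inequalities (see [8]) are

$$0\le x(v)\le 1\qquad (v\in V),\tag{1.1}$$

$$x(N(v))\ge1\qquad (v\in V),\tag{1.2}$$

$$x(V)\ge\lceil n/3\rceil.\tag{1.3}$$

Call $W\subseteq V$ *admissible* if $p=|W|$ is odd, $p\ge3$, no two nodes of $W$ are adjacent, and $V\setminus W$ is a disjoint union of neighborhoods, say $k$ of them. The last two conditions say that deleting $W$ leaves $p$ paths with $3k_1,\dots,3k_p$ nodes, where $k_i\ge1$ and $\sum k_i=k$. Each admissible set gives the inequality

$$x(V)+x(W)\ge k+\frac{p+1}{2}.\tag{1.4}$$

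Bouchakour, Contenza, Lee and Mahjoub [7, Theorem 3.1] proved that (1.1)–(1.4) define $P_D(C)$. They take an arbitrary facet and determine its coefficients by a series of exchange arguments. The proofs of four of the lemmas involved are left to a technical report.

The theorem has since been placed in wider settings. Inequalities (1.4) are minor inequalities of a circulant matrix [5], and Baïou and Barahona [1] gave an extended formulation for cactus graphs through facility location. The work closest to ours is that of Bianchi, Nasini, Tolomei and Torres [6], who describe the covering polyhedra of all circular matrices. By total unimodularity, the slices of the linear relaxation on which $x(V)$ is an integer are integral. They split a point between two consecutive slices by means of potentials in a digraph with four kinds of arcs, attach an inequality to each circuit, and then study which circuits can give facets. The change of variables behind this goes back to Bartholdi, Orlin and Ratliff [3]. The splitting method comes from Eisenbrand, Oriolo, Stauffer and Ventura [9]; see also Gijswijt [10].

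Our purpose is a simpler proof of the theorem of [7]. We borrow the idea of splitting by potentials, and shorten the argument in two ways. First, we choose an explicit potential that uses only two kinds of arcs and satisfies the other two families of constraints automatically. Second, one counting identity shows that every circuit is handled either by (1.1)–(1.2) or by exactly an inequality (1.4). Thus no larger family of inequalities has to be produced and then pruned.

Section 2 contains three lemmas, and Section 3 deduces the theorem from them. Neither section relies on a cited result. Section 4 treats separation, and Section 5 closes with some remarks.

We end this section with notation. An integer used as a node stands for its residue modulo $n$, so $N(v)=\{v-1,v,v+1\}$. A *primitive* of $y\in\mathbb R^V$ is a function $Y:\mathbb Z\to\mathbb R$ with $Y(j)-Y(j-1)=y(j)$ for all $j$. It satisfies

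$$Y(j+1)-Y(j-2)=y(N(j)),\qquad Y(j+n)-Y(j)=y(V).$$

## 2. Valid inequalities and structural properties

### 2.1. Valid inequalities

Validity follows from the usual Chvátal–Gomory argument.

**Lemma 2.1.** *Inequalities (1.1)–(1.4) hold on $P_D(C)$.*

**Proof.** Let $x$ be the incidence vector of a dominating set. Then (1.1) and (1.2) hold. The $n$ inequalities (1.2) add up to $3x(V)\ge n$, which gives (1.3). If $W$ is admissible, omit from this sum the $k$ neighborhoods that partition $V\setminus W$. What remains is $2x(V)+x(W)\ge n-k=2k+p$. Add $x(W)\ge0$, divide by two and round up to obtain (1.4). $\square$

### 2.2. Structural properties

The next lemma replaces the integrality of slices. Its proof is the classical method of systematic sampling [12].

**Lemma 2.2.** *Let $\delta\ge0$, let $t$ be an integer, and let $Y:\mathbb Z\to\mathbb R$ be a nondecreasing function with*

$$Y(j+3)\ge Y(j)+\delta,\qquad Y(j+n)=Y(j)+\delta t\qquad(j\in\mathbb Z).$$

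*Then some $y\in P_D(C)$ satisfies $\delta\,y(j)\le Y(j)-Y(j-1)$ for all $j$.*

**Proof.** If $\delta=0$, any $y\in P_D(C)$ will do. Otherwise choose $\theta$ uniformly in $[0,\delta)$, and put $j$ in $D$ when the interval $(Y(j-1),Y(j)]$ meets $\theta+\delta\mathbb Z$. Since $t$ is an integer, this condition depends only on $j$ modulo $n$. The intervals of three consecutive integers form a half-open interval of length at least $\delta$, so $D$ is dominating. The probability that $j\in D$ is at most $(Y(j)-Y(j-1))/\delta$. Take for $y$ the expectation of $\chi^D$. $\square$

Now let $x$ satisfy (1.1)–(1.4), and put

$$\tau=\lfloor x(V)\rfloor,\qquad \lambda=x(V)-\tau,\qquad \mu=1-\lambda.$$

By (1.3) we have $3\tau\ge n$.

A *walk* is a sequence of integers $j_0,\dots,j_m$, $m\ge0$, in which each step is either *long*, $j\to j+3$, or *short*, $j\to j-1$. A long step has *gain* $\mu$, a short step $j\to j-1$ has gain $-x(j)$, and the gain of a walk is the sum over its steps. A walk with $m\ge1$ is a *circuit* if $j_1,\dots,j_m$ are distinct modulo $n$ and $j_m-j_0=qn$ for an integer $q$, called its *winding number*.

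**Lemma 2.3.** *If $x$ satisfies (1.1)–(1.4), then a circuit with winding number $q$ has gain at most $q\mu\tau$.*

**Proof.** Read modulo $n$, the circuit enters each node at most once. Let $F$ be the set of nodes $v$ for which it has the step $v-2\to v+1$, and $W$ the set of nodes $v$ for which it has the step $v\to v-1$. Its gain is $\mu|F|-x(W)$. With $r=|F|-q\tau$, we must therefore show that

$$x(W)\ge\mu r.$$

For any $y\in\mathbb R^V$, adding the increments of a primitive of $y$ along the circuit gives

$$\sum_{u\in F}y(N(u))-y(W)=q\,y(V).\tag{2.1}$$

If $r\le0$, then $x(W)\ge0\ge\mu r$. If $r\ge q$, then (2.1) with $y=x$ and (1.2) give

$$x(W)\ge|F|-q(\tau+\lambda)=r-q\lambda\ge r-r\lambda=\mu r.$$

Suppose that $0<r<q$. Taking $y=\chi^V$ in (2.1), we get

$$p:=|W|=3|F|-qn\ge3|F|-3q\tau=3r\ge3.$$

Taking $y=\chi^{\{v\}}$, we see that $v$ lies in $q+1$ of the neighborhoods $N(u)$, $u\in F$, if $v\in W$, and in $q$ of them otherwise. Each node lies in three neighborhoods altogether, and $W\ne\emptyset$. Hence $q=2$ and $r=1$, and the $k=n-|F|$ neighborhoods $N(u)$, $u\notin F$, partition $V\setminus W$. So $n=3k+p$, and

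$$2k+p=|F|=2\tau+1.$$

In particular $p$ is odd. If $v\in W$, then $v-1\in F$, because $N(v-1)$ meets $W$. The circuit thus enters $v$ by the step $v-3\to v$. It cannot also have the step $v+1\to v$, so $v+1\notin W$.

Therefore $W$ is admissible, and (1.4) reads $x(V)+x(W)\ge\tau+1$. This says that $x(W)\ge\mu=\mu r$. $\square$

## 3. The polytope of a cycle

**Theorem 3.1** (Bouchakour, Contenza, Lee and Mahjoub [7]). *For every cycle $C$ on $n\ge3$ nodes, $P_D(C)$ is the set of solutions of (1.1)–(1.4).*

**Proof.** One inclusion is Lemma 2.1. For the other, let $x$ satisfy (1.1)–(1.4), keep the notation of Section 2.2, and fix a primitive $X$ of $x$. We shall write $X$ as a sum of two functions to which Lemma 2.2 applies.

Put $c=\mu\tau/x(V)$. Then $0\le c\le\mu$, and so $1-c\ge\lambda$. Define the *value* of a walk $j_0,\dots,j_m$ to be its gain plus $cX(j_0)$.

**Claim 1.** Among the walks ending at a given integer $j$, there is one of maximum value.

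**Proof of Claim 1.** A walk with at least $n$ steps has two terms that are congruent modulo $n$. Two such terms with the fewest steps between them delimit a circuit, say with winding number $q$. Delete this circuit and translate the part of the walk before it by $qn$. The result is a shorter walk ending at $j$. Its steps keep their gains, and the term $cX(j_0)$ changes by $cq\,x(V)=q\mu\tau$. By Lemma 2.3, the value has not decreased. So it suffices to consider the finitely many walks ending at $j$ with fewer than $n$ steps. This proves the claim.

Let $U(j)$ be this maximum value, and let $Z=X-U$.

**Claim 2.** The functions $U$ and $Z$ are nondecreasing, and for all $j$,

$$U(j+3)\ge U(j)+\mu,\qquad U(j+n)=U(j)+\mu\tau,$$

$$Z(j+3)\ge Z(j)+\lambda,\qquad Z(j+n)=Z(j)+\lambda(\tau+1).$$

**Proof of Claim 2.** Translating a walk by $n$ adds $\mu\tau$ to its value. Since $x(V)-\mu\tau=\lambda(\tau+1)$, both equations follow.

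Define the *cost* of a walk ending at $j$ to be $X(j)$ minus its value, so that $Z(j)$ is the minimum cost of such a walk. Adding the increments of $X$ along the walk shows that its cost is

$$(1-c)X(j_0)+\sum_{\text{long steps } i\to i+3}\bigl(X(i+3)-X(i)-\mu\bigr).$$

Thus short steps cost nothing, and by (1.2) each long step costs at least $\lambda$. Take a walk ending at $j$ with value $U(j)$, and hence with cost $Z(j)$. We modify it in four ways.

(a) Append a long step. This gives $U(j+3)\ge U(j)+\mu$.

(b) Append a short step. This gives $Z(j-1)\le Z(j)$.

(c) Delete the last short step and translate the long steps after it by $+1$. The value does not decrease, because $x\ge0$ and all long steps have the same gain. If there is no short step, translate the whole walk by $+1$, which adds $c\,x(j_0+1)\ge0$ to the value. Either way, $U(j+1)\ge U(j)$.

(d) Delete the last long step and translate the short steps after it by $-3$. The cost drops by at least $\lambda$. If there is no long step, translate the whole walk by $-3$, which lowers the cost by $(1-c)\,x(N(j_0-1))\ge\lambda$. Either way, $Z(j-3)\le Z(j)-\lambda$.

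This proves the claim.

Apply Lemma 2.2 to $U$ with $(\delta,t)=(\mu,\tau)$, and to $Z$ with $(\delta,t)=(\lambda,\tau+1)$. Since $U+Z=X$, we obtain $y,z\in P_D(C)$ with

$$\mu y+\lambda z\le x\le\chi^V.$$

The vector on the left lies in $P_D(C)$. Adding a node to a dominating set keeps it dominating. Hence any coordinate of a point of $P_D(C)$ can be raised to $1$, and by convexity to any intermediate value, without leaving $P_D(C)$. Raising the coordinates one at a time gives $x\in P_D(C)$. $\square$

## 4. Separation and algorithmic consequences

Polynomial time separation over $P_D(C)$ was established in [7] by an additional shortest path construction. Here, as in [6], it comes out of the proof itself.

**Corollary 4.1.** *Let $C$ be a cycle on $n$ nodes and let $x\in\mathbb Q^V$. With $O(n^2)$ arithmetic operations and comparisons, one can either conclude that $x\in P_D(C)$ or find an inequality among (1.1)–(1.4) that $x$ violates.*

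**Proof.** Test (1.1)–(1.3) directly, and suppose that they hold. Define $\tau$ and $\mu$ as before. Form a digraph on $V$, with loops and parallel arcs allowed, that has for each $v$

- an arc $v\to v+3$ of length $3\mu\tau/n-\mu$, and
- an arc $v\to v-1$ of length $x(v)-\mu\tau/n$.

Its directed cycles are the circuits read modulo $n$, and the length of each is $q\mu\tau$ minus its gain. There are $2n$ arcs, so the Bellman–Ford method [4] finds a negative cycle, if there is one, in $O(n^2)$ operations.

The proof of Lemma 2.3 uses (1.4) only in its final paragraph. A negative cycle therefore yields an admissible set $W$ whose inequality is violated. If there is no negative cycle, the conclusion of Lemma 2.3 holds. The argument of Section 3 makes no other use of (1.4), and so it shows that $x\in P_D(C)$. $\square$

By [11], this recovers the result of [7] that the MWDSP on a cycle can be solved in polynomial time by cutting planes.

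## 5. Final remarks

The inequalities obtained in (a)–(d) correspond to the four kinds of arcs in [6], which for a cycle are the steps $+3$, $-1$, $+1$ and $-3$. It is shown in [6, Section 5] that facets do not require the last kind. In our proof the last two kinds never appear. The starting term $cX(j_0)$ already satisfies the corresponding inequalities, and moves (c) and (d) show that they survive the maximization. With only the steps $+3$ and $-1$ left, identity (2.1) forces winding number two in the one nontrivial case, and the structure of an admissible set can be read off from it.

Theorem 3.1 is the full statement of [7, Theorem 3.1]. That paper also states that each inequality (1.4) defines a facet, and it constructs facets for cactus graphs. These separate results are neither used nor reproved here.
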